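# The Two-Dimensional Coulomb Gas Close to Poisson: Spacing Distributions and the Limits of the Surmise

Claude

*Autonomous unpublished manuscript*

## Abstract

Small values of the inverse temperature $\beta$ of the two-dimensional Coulomb gas are extracted from data with a surmise for the nearest-neighbour spacing. It comes from $2\times2$ matrices and contains a fitted effective inverse temperature. In this work, we determine how accurate this surmise can be as $\beta\to0$. We consider the Gaussian potential and first let the number of particles tend to infinity, at fixed $0<\beta\le1/3$. We prove an expansion of the generating functional of all bulk correlation functions around the Poisson process, with an error $O(\beta^2\log^4(1/\beta))$. It yields explicit formulas for the nearest and next-to-nearest-neighbour spacings to this accuracy. After normalisation to unit mean, the nearest-neighbour distribution has Kolmogorov–Smirnov distance $\beta\log(1/\beta)/(8\sqrt e)+O(\beta)$ from its Poisson counterpart. The surmise in use is off by the same leading amount, and no non-negative effective inverse temperature brings its error below $\beta\log(1/\beta)/(8e)-O(\beta)$. In the moments of the complex spacing ratio the logarithm cancels, and we find the terms linear in $\beta$.

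## 1 Introduction

Let us begin with a practical question. A set of points in the plane looks almost random, but the points seem to avoid each other slightly. How strong is the repulsion? A common answer is to compare the spacings with those of the two-dimensional Coulomb gas (2dCG) and to quote the inverse temperature $\beta$ that fits best [1].

The spacing distributions are explicit at $\beta=0$, the Poisson process, and at $\beta=2$, the complex Ginibre ensemble [2]. In between, one uses simulations or the surmise of Akemann, Mielke and Päßler [3], which is presented in Section 3.3 of Päßler's thesis [4]. The surmise is intended for small $\beta$. The thesis applies it to nests of birds of prey and to a dissipative spin chain, where it reports values down to $\beta=0.0035$. Our goal is to find out how far the surmise can be improved in this regime, and what should replace it.

### 1.1 Introduction of the Ensemble and the Surmise

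The 2dCG with Gaussian potential has the joint probability density

$$
P_{\beta,N}(z_1,\dots,z_N)\propto\prod_{i<j}|z_i-z_j|^\beta\,\prod_{j=1}^Ne^{-\frac\beta2|z_j|^2}. \tag{1.1}
$$

In this scaling the particles fill the disc of radius $\sqrt N$. We write $s^{\rm NN}$ and $s^{\rm NNN}$ for the distances from $z_1$ to its nearest neighbour (NN) $z^{\rm NN}$ and to its next-to-nearest neighbour (NNN) $z^{\rm NNN}$. By symmetry, these are the spacings of a randomly chosen particle.

The surmise is the NN distribution for $N=2$ at an inverse temperature $B\ge0$, normalised to unit mean:

$$
p^{\rm sur}_B(s)=\frac{2\alpha^{1+B/2}}{\Gamma(1+B/2)}\,s^{1+B}e^{-\alpha s^2},\qquad \alpha=\frac{\Gamma((3+B)/2)^2}{\Gamma(1+B/2)^2}. \tag{1.2}
$$

At $B=0$ it is the NN distribution of the Poisson process. To describe large $N$, it is evaluated in [3, 4] at the fitted value

$$
B=\beta_{\rm eff}(\beta)=2.108\,\beta-0.190\,\beta^2+0.030\,\beta^3. \tag{1.3}
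$$

As in [4], we measure accuracy by the Kolmogorov–Smirnov distance $d$, the supremum of the difference of two cumulative distribution functions.

### 1.2 Earlier Work and Main Results

Poisson statistics were proved for $\beta$ of order $1/N$ by Lambert [5], and in an intermediate regime of vanishing $\beta$ by Padilla-Garza, Peilen and Thoma [6]. Thoma [7] identified high temperature limit points as mixed Poisson processes.

For small fixed $\beta$, the formal expansions of plasma physics [8, 9] predict that the truncated pair correlation is close to $-G$, where

$$
G(z)=\beta K_0\big(\sqrt{2\beta}\,|z|\big) \tag{1.4}
$$

is the Debye–Hückel function and $K_0$ is the modified Bessel function. The closest rigorous work is that of Boursier and Leblé [10]. They establish a fluid phase at small $\beta$, and their Theorem 5 shows that the rescaled two-point function has this limit on the Debye scale $\beta^{-1/2}$.

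A spacing distribution involves correlation functions of every order, on the scale of the mean spacing, so it cannot be read off from that limit. Theorem 3.1 below gives the first correction to Poisson for all orders, down to this scale, with an error $O(\beta^2\log^4(1/\beta))$. To our knowledge, this estimate and its consequences are new.

Let $p_\beta$ be any limit point, as $N\to\infty$, of the law of $s^{\rm NN}$, normalised to unit mean. Theorem 4.3 shows that, as $\beta\to0$,

$$
d\big(p_\beta,p^{\rm sur}_{\beta_{\rm eff}(\beta)}\big)=\frac{\beta\log(1/\beta)}{8\sqrt e}+O(\beta),\qquad
\inf_{B\ge0}d\big(p_\beta,p^{\rm sur}_B\big)\ge\frac{\beta\log(1/\beta)}{8e}-O(\beta). \tag{1.5}
$$

The first expression is also the distance from $p_\beta$ to the Poisson distribution $p_0^{\rm sur}$. Hence, to leading order, the surmise with Eq. (1.3) is no better than Poisson, and even the best $B$ leaves more than 60% of the discrepancy. Theorem 4.1 gives explicit NN and NNN distributions with the much smaller error $O(\beta^2\log^4(1/\beta))$.

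These statements are asymptotic, and we do not compute the constants in the error terms. They do not contradict the good numerical agreement reported in [3] for moderate values of $\beta$ up to $0.5$.

### 1.3 Structure of the Paper

In Section 2 we compare the gas with a Poisson process and construct its bulk limits. Section 3 contains the expansion. We apply it to spacings, spacing ratios and the surmise in Section 4, and list open problems in Section 5.

## 2 The Setup

Throughout, $0<\beta\le1/3$, $b=\beta/2$ and $\ell=\log(1/\beta)$. Planar integrals, norms, convolutions, delta functions and correlation functions refer to $dA=d^2z/\pi$. Thus the disc $D(x,r)$ has area $r^2$, and $\bar\partial(1/z)=\delta$. The $k$-point correlation function of Eq. (1.1) is $\rho_{k,N}$. The letter $C$ denotes absolute constants, except in Section 2.2.

### 2.1 Comparison with the Poisson Process

A homogeneous polynomial with non-negative coefficients is *strongly log-concave* if it and all its non-zero partial derivatives are log-concave on the positive orthant. We use two known facts.

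- Such a polynomial is strongly log-concave if it has no zero with all variables in the open upper half-plane [11].
- Write $t^S=\prod_{i\in S}t_i$. If $\sum_{|S|=N}c_St^S$ is strongly log-concave, then so is $\sum_{|S|=N}c_S^a\,t^S$ for $0\le a\le1$. This is Theorem 1.7 of Anari, Liu, Oveis Gharan and Vinzant [12]. They work at $t=(1,\dots,1)$, and rescaling the variables gives every other point.

The next lemma is the tangent inequality for such a polynomial. Its discrete form is the basis of entropic independence [13].

**Lemma 2.1.** *For bounded measurable functions $w\ge0$ and real $g$, we have*

$$
\mathbb E\prod_jw(z_j)\le\exp\int(w-1)\rho_{1,N}, \tag{2.1}
$$

$$
\operatorname{Var}\sum_jg(z_j)\le\int g^2\rho_{1,N},\qquad \rho_{k,N}(x_1,\dots,x_k)\le e^k\prod_i\rho_{1,N}(x_i). \tag{2.2}
$$

*Proof.* Take distinct points $x_1,\dots,x_n$ with $n\geq N$, and put $v_i=(1,x_i,\dots,x_i^{N-1})^t$. With $\Delta$ the Vandermonde determinant, the Cauchy–Binet formula gives

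$$
\sum_{|S|=N}|\Delta(x_S)|^2t^S=\det\sum_it_iv_iv_i^\dagger .
$$

If all $\operatorname{Im}t_i>0$, the matrix has positive definite imaginary part, so the determinant is non-zero. By the two facts, $p(t)=\sum_S|\Delta(x_S)|^\beta t^S$ is log-concave. Therefore

$$
p(t)\le p(\mathbf 1)\exp\sum_i(t_i-1)\,\partial_i\log p(\mathbf 1).
$$

Set $t_i=w(x_i)$ and draw the $x_i$ independently with density proportional to $e^{-b|x|^2}$. As $n\to\infty$, the law of large numbers for U-statistics gives Eq. (2.1).

The variance bound is the second order term in $\tau$ for $w=e^{\tau g}$. For the last bound, take $w=1+\sum_i\chi_i$, where the $\chi_i\ge0$ have disjoint supports near the $x_i$ and $\int\chi_i\rho_{1,N}=1$. Then $\int\rho_{k,N}\prod_i\chi_i\le\mathbb E\prod_jw(z_j)\le e^k$, and we shrink the supports. ∎

### 2.2 Flatness of the Density

Let $\mu_N$ be the empirical measure of the points $z_j/\sqrt N$, and let $\mu$ be the uniform law on the unit disc. Chafaï, Hardy and Maïda [14, Theorem 1.5 and Eq. (1.23)] prove for the Wasserstein distance that $\mathbb P(W_1(\mu_N,\mu)\ge r)\le e^{-cN^2r^2}$ when $r\ge C\sqrt{\log N/N}$. Here $c,C>0$ depend on $\beta$. Hence

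$$
\mathbb E\,W_1(\mu_N,\mu)\le C\sqrt{\log N/N}. \tag{2.3}
$$

We combine this with an argument of Mermin's type [15]. For translation invariance at general $\beta$, see Leblé [16].

**Proposition 2.2.** *For fixed $\beta$, we have $\|\rho_{1,N}-\mathbf 1_{D(0,\sqrt N)}\|_1=o(N)$.*

*Proof.* Let $v$ be a smooth, divergence-free vector field with compact support in the open unit disc, and let $X_t$ be its flow. Constants may depend on $\beta$ and $v$. Put $\mathcal H=-\log P_{\beta,N}$ and $\mathcal D=\sum_jv(z_j/\sqrt N)\cdot\nabla_j$. The flow preserves area, so

$$
\mathbb E\,\mathcal DF=\mathbb E[F\,\mathcal{DH}],\qquad \mathbb E\,\mathcal{DH}=0,\qquad\mathbb E(\mathcal{DH})^2=\mathbb E\,\mathcal D^2\mathcal H. \tag{2.4}
$$

Differentiation under the integral is allowed because $\mathcal{DH}$ and $\mathcal D^2\mathcal H$ are bounded. Explicitly,

$$
\mathcal D^2\mathcal H=bN\Big[\iint_{x\ne y}k\,d\mu_Nd\mu_N+\int k_0\,d\mu_N\Big],
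$$

where $k(x,y)=-\partial_t^2\log|X_tx-X_ty|$ and $k_0(x)=\partial_t^2|X_tx|^2$ at $t=0$. Here $k_0$ is Lipschitz, $|k|\le C$ and $|\nabla k|\le C/|x-y|$.

The bracket vanishes if $\mu_N$ is replaced by $\mu$, since $X_t$ preserves $\mu$. Cut off $k$ smoothly at $|x-y|\approx\varepsilon$. The outer part has Lipschitz constant $C/\varepsilon$. The inner part is dominated by a function with the same Lipschitz bound and with $\mu\otimes\mu$-integral $O(\varepsilon^2)$. Thus the bracket is $O(\varepsilon^2+W_1/\varepsilon)$. With $\varepsilon=N^{-1/6}$, Eq. (2.3) gives $\mathbb E(\mathcal{DH})^2\le CN^{3/4}$.

Now take $F=\sum_jg(z_j)$ with real $g\in C_c^\infty$. Eqs. (2.2), (2.4) and the Cauchy–Schwarz inequality yield

$$
\Big|\int\rho_{1,N}\;v(\cdot/\sqrt N)\cdot\nabla g\Big|\le CN^{7/8}\|g\|_\infty .
$$

For $\delta>0$, we may choose $v$ equal to either coordinate vector on $D(0,1-\delta)$. So $\rho_{1,N}$ has total variation $O(N^{7/8})$ in $D(0,(1-\delta)\sqrt N)$.

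Mollify $\rho_{1,N}$ on the scale $h=N^{1/16}$. On $D(0,(1-2\delta)\sqrt N)$ this changes it by $O(hN^{7/8})=o(N)$ in $L^1$. The mollification of a function bounded by $1$ has Lipschitz constant $C/h$. By Eq. (2.3), the mollified density therefore differs from $1$ on this disc by $O(N\sqrt{\log N}/h)=o(N)$ in $L^1$. As the total mass is $N$ and $\delta$ is arbitrary, the claim follows. ∎

### 2.3 Bulk Limits and the Generating Functional

**Lemma 2.3.** *Let $h(x)=|g(x)|^\beta e^{-b|x|^2}$ with $g$ entire. For $x,x'\in D(a,1)$, we have*

$$
h(x)\le C\int_{D(a,3)}h,\qquad |h(x)-h(x')|\le C|x-x'|^\beta\int_{D(a,3)}h .
$$

*Proof.* Write $h(x)=|\tilde g(x)|^\beta e^{-b|x-a|^2}$ with $\tilde g(x)=g(x)e^{-\bar ax+|a|^2/2}$. Since $|\tilde g|^\beta$ is subharmonic, it is at most $C\int_{D(a,3)}h$ on $D(a,2)$. Cauchy's estimate for $\tilde g'$ and the inequality $\big||u|^\beta-|u'|^\beta\big|\le|u-u'|^\beta$ give the second bound. ∎

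We call a sequence of centres $a_N$ *regular* if $\rho_{1,N}(a_N+\cdot)\to1$ locally in $L^1$. By Proposition 2.2, Markov's inequality and a diagonal argument, there are sets $\Omega_N\subset D(0,\sqrt N)$ of area $N-o(N)$ such that every sequence $a_N\in\Omega_N$ is regular.

In each variable, $\rho_{k,N}$ is an integral of functions as in Lemma 2.3. Together with Eq. (2.2), this makes the correlation functions around regular centres locally bounded and equicontinuous. Along a subsequence they converge locally uniformly to continuous functions $\rho_k$, with $\rho_1=1$ and $\rho_k\le e^k$. We call such a family a *bulk limit*. Its translates are bulk limits as well. We will not need uniqueness.

A *test function* is a bounded, measurable, complex function with compact support. For a test function $f$ and $m\ge0$, we define

$$
u_m[f](x_1,\dots,x_m)=e^{-\int f}\sum_{k\ge0}\frac1{k!}\int\rho_{m+k}(x_1,\dots,x_m,y_1,\dots,y_k)\prod_if(y_i)\,dA(y_i), \tag{2.5}
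$$

with $\rho_0=1$. These functions are bounded and continuous. By Eq. (2.2), they are locally uniform limits of their versions at finite $N$. In particular, $Z[f]:=u_0[f]$ is the limit of $e^{-\int f}\,\mathbb E\prod_j(1+f(z_j-a_N))$.

We denote the functional derivatives of $Z$ by $Z_1(x),Z_2(x,y),\dots$, and omit $f$ when it is clear. Then

$$
u_1(x)=Z+Z_1(x),\qquad u_2(x,y)=Z+Z_1(x)+Z_1(y)+Z_2(x,y). \tag{2.6}
$$

A function in place of a variable means integration, as in $Z_2(x,g)=\int Z_2(x,y)g(y)\,dA(y)$.

Taking $w=|1+f|$ in Eq. (2.1) gives our basic bound,

$$
|Z[f]|\le e^{Q(f)},\qquad Q(f)=\int\big(|1+f|-1-\operatorname{Re}f\big). \tag{2.7}
$$

The functional $Q$ is convex and non-negative, and it vanishes for real $f\ge-1$. To differentiate such bounds, we use the norm

$$
\|f\|=\inf\{\|f_1\|_1+\|f_2\|_2:\ f=f_1+f_2\}.
$$

**Lemma 2.4.** *Let $\mathsf n\ge\|\cdot\|$ be a norm on the test functions. Let $F$ be entire on finite-dimensional subspaces, with $|F[f]|\le\varepsilon(1+\mathsf n(f))^ce^{Q(f)}$. Then its $m$th derivative at $f$ in the directions $g_1,\dots,g_m$ is bounded by*

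$$
C_{c,m}\,\varepsilon\,(1+\mathsf n(f))^{c+m}e^{Q(f)}\prod_i\mathsf n(g_i).
$$

*Proof.* The gradient of $|1+z|-1-\operatorname{Re}z$ has modulus at most $2\min(1,|z|)$. Moreover, $\|\min(1,|f|)\|_2\le1+\|f\|$. Hence

$$
Q(f+g)-Q(f)\le2\int|g|\min(1,|f|+|g|)\le2\|g\|\,(2+\|f\|+\|g\|).
$$

This is at most $6$ if $\mathsf n(g)\le1/(1+\mathsf n(f))$. Now apply Cauchy's estimate to $F[f+\sum\lambda_ig_i]$ on the polydisc with radii $1/\big(m(1+\mathsf n(f))\mathsf n(g_i)\big)$. ∎

From now on, $X\lesssim Y$ means $|X|\le C(1+\mathsf n(f))^Ce^{Q(f)}\,Y$, where we always specify the norm $\mathsf n$. With $\mathsf n=\|\cdot\|$, Eq. (2.7) and Lemma 2.4 give

$$
Z\lesssim1,\qquad Z_1(g)\lesssim\|g\|,\qquad Z_2(g,h)\lesssim\|g\|\,\|h\|. \tag{2.8}
$$

The kernels are bounded and continuous. Therefore Eq. (2.8) extends to integrable $g,h$, and to delta functions, which count with norm $1$.

## 3 High Temperature Expansion $\beta\ll1$

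Let $\omega(z)=1+\log_+(1/|z|)$. We need two more norms,

$$
\|f\|_x=\|f\|+\int\log_+\frac1{|x-y|}\,|f(y)|\,dA(y),\qquad [f]=\sup_x\int\omega(x-y)^2|f(y)|\,dA(y).
$$

They satisfy $\|f\|_x\le\int\omega(x-\cdot)|f|\le[f]$ and $\|f\|_x\le C\|f\|_2$. With $G$ from Eq. (1.4), the first order approximation to $u_m$ is

$$
v_m[f](x_1,\dots,x_m)=1-\sum_{i<j}G(x_i-x_j)-\sum_iG*f(x_i)-\frac12\int f\,(G*f).
$$

**Theorem 3.1.** *For each $m\ge1$ there is a constant $C_m$ with the following property. For $0<\beta\le1/3$, every bulk limit of Eq. (1.1), every $x\in\mathbb C$ and all test functions $f,g_2,\dots,g_m$,*

$$
\big|(u_m-v_m)[f](x,g_2,\dots,g_m)\big|\le C_m\,\beta^2\ell^4\,(1+[f])^{C_m}e^{Q(f)}\prod_{i=2}^m[g_i]. \tag{3.1}
$$

**Remark 3.2.** The proof starts from Bogoliubov's equation for the generating functional [8]. As in Debye–Hückel theory and in [10], we invert its linear part. Inserting the rough bounds (2.8) into the other terms gives an error of order $\beta$, up to logarithms. This bound is uniform on balls of complex functions $f$, so Lemma 2.4 allows us to differentiate it. Inserting the result once more gains a second factor $\beta$.

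### 3.1 An Equation for the Generating Functional

In this subsection $\mathsf n=\|\cdot\|$. Fix a smooth radial probability density $\eta$ supported in $D(0,1)$. Put $\eta_r=r^{-2}\eta(\cdot/r)$ and

$$
\kappa_r=\frac1z-\frac1z*\eta_r .
$$

This kernel is odd and vanishes outside $D(0,r)$. It satisfies $|\kappa_r|\le1/|z|$ and $\bar\partial\kappa_r=\delta-\eta_r$. Let $R$ be a power of $2$ in $[\beta^{-3},2\beta^{-3}]$. We first show that the force from distances beyond $R$ is negligible.

**Proposition 3.3.** *In the sense of distributions,*

$$
\partial u_1(x)=b\int\kappa_R(x-y)(1+f(y))\,u_2(x,y)\,dA(y)+\mathcal R(x),\qquad\|\mathcal R\|_\infty\lesssim\frac{\log R}R. \tag{3.2}
$$

*Proof.* We translate all test functions by $a_N$ without changing the notation. Let

$$
\Phi(x)=\sum_j\log|x-z_j|-\tfrac12|x|^2,
$$

and let $\Phi^j$ be the same expression without the $j$th logarithm. The density (1.1) depends on $z_j$ through the factor $e^{\beta\Phi^j(z_j)}$. Since $\eta_R$ is radial,

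$$
2\partial\Phi^j(z_j)=\sum_{i\ne j}\kappa_R(z_j-z_i)+2\partial(\Phi*\eta_R)(z_j).
$$

For $\chi\in C_c^\infty$, integrate by parts in $z_j$ in $\mathbb E\sum_j\partial\chi(z_j)\prod_{i\ne j}(1+f(z_i))$. Letting $N\to\infty$ gives Eq. (3.2), with

$$
\int\chi\mathcal R=\beta e^{-\int f}\lim_N\mathbb E\sum_j\chi(z_j)\,\partial(\Phi*\eta_R)(z_j)\prod_{i\ne j}(1+f(z_i)).
$$

By a partition of unity, it suffices to bound this when $\|\chi\|_1=1$ and $\chi$ is supported in a unit disc $D_1$. We write $D_r$ for the concentric disc of radius $r$. Put $w=|1+f|+|\chi|$ and

$$
\mathbb E_wX=e^{-\int(w-1)\rho_{1,N}}\;\mathbb E\Big[X\,\mathbf 1\{D_1\text{ contains a particle}\}\prod_iw(z_i)\Big].
$$

By Lemma 2.1, $\mathbb E_w1\le1$. We have $\sum_j|\chi(z_j)|\prod_{i\ne j}|1+f(z_i)|\le\prod_iw(z_i)$, and $\int(w-1)\rho_{1,N}-\operatorname{Re}\int f\to Q(f)+1$. Hence we must show, for large $N$, that

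$$
\mathbb E_w\sup_{D_1}|\partial(\Phi*\eta_R)|\le C(1+\|f\|)^4\,\frac{\log R}{\beta R}. \tag{3.3}
$$

We may assume $1/2\le\rho_{1,N}\le2$ on $D_{9R}$.

**I. A deterministic bound.** Suppose that $D_1$ contains a particle. Define

$$
M=\sup_{D_{8R}}\Phi,\qquad T=\max_{z_i\in D_{5R}}\big(M-\Phi^i(z_i)\big)_+ .
$$

For $x\in D_{2R}$, let $z_i$ be the nearest particle, and put $\tau=\tau(x)=1+|x-z_i|$. Then $\tau\le3R$, $z_i\in D_{5R}$ and $D(x,1)\subset D(z_i,\tau)\subset D_{8R}$. By subharmonicity, the mean of $\Phi$ over $D(z_i,\tau)$ is at least

$$
\Phi^i(z_i)-\tfrac14\tau^2+\log\tau-\tfrac12\ \ge\ \Phi^i(z_i)-\tau^2 .
$$

Since $M-\Phi\ge0$ on $D_{8R}$, it follows that $\int_{D(x,1)}(M-\Phi)\le\tau^2(T+\tau^2)$. Using $\int\partial\eta_R=0$, we obtain

$$
\sup_{D_1}|\partial(\Phi*\eta_R)|\le\frac C{R^3}\int_{D_{R+1}}(M-\Phi)\le\frac C{R^3}\int_{D_{2R}}\tau^2(T+\tau^2)\,dA. \tag{3.4}
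$$

**II. Moments of $\tau$.** For $1+4\|f\|\le s\le3R$, we have $\int_{D(x,s)}w\ge s^2-s\|f\|\ge s^2/2$. Apply Eq. (2.1) with $w$ replaced by zero on $D(x,s)$. This gives $\mathbb E_w\mathbf 1\{\tau(x)>1+s\}\le e^{-s^2/4}$. Hence $\mathbb E_w\tau(x)^4\le C(1+\|f\|)^4$.

**III. Moments of $T$.** For $z_i\in D_{5R}$, we have $\Phi\le\Phi^i+\log(13R)$ on $D_{8R}$. Lemma 2.3, applied to $e^{\beta\Phi^i}$, yields

$$
e^{\beta T}\le1+CR\sum_{z_i\in D_{5R}}\int_{D_{9R}}e^{\beta(\Phi^i(y)-\Phi^i(z_i))}\,dA(y).
$$

Multiplying the density (1.1) by the integrand replaces $z_i$ by $y$. This observation is also used by Ameur [17]. Exchanging the two variables, the expectation of the sum with weight $\prod_lw(z_l)$ equals

$$
\int_{D_{5R}}w\;\cdot\;\mathbb E\sum_{z_i\in D_{9R}}\prod_{l\ne i}w(z_l)\ \le\ CR^4(1+\|f\|)\;\mathbb E\prod_l\Big(w+\frac{\mathbf 1_{D_{9R}}}{81R^2}\Big)(z_l).
$$

Eq. (2.1) now gives $\mathbb E_we^{\beta T}\le CR^5(1+\|f\|)$. Consequently, $\mathbb E_wT^2\le C(1+\|f\|)^2\beta^{-2}\log^2R$.

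Inserting II and III into Eq. (3.4), with the Cauchy–Schwarz inequality, proves Eq. (3.3). ∎

We insert Eq. (2.6) into Eq. (3.2) and use $\int\kappa_R=0$. This gives

$$
\partial Z_1=b\,\kappa_R*(Z_1+Zf)+b\,\mathcal N+\mathcal R, \tag{3.5}
$$

where

$$
\mathcal N(x)=\int\kappa_R(x-y)\big(f(y)S(x,y)+Z_2(x,y)\big)\,dA(y),\qquad S(x,y)=Z_1(x)+Z_1(y)+Z_2(x,y).
$$

The function $G\geq 0$ solves $(b-\partial\bar\partial)G=b\,\delta$. Put $\psi=\bar\partial G$. Standard bounds on Bessel functions give

$$
\|G\|_1=1,\qquad\|G\|_2\le C\beta^{1/2},\qquad G\le C\beta\ell\,\omega,\qquad|\psi|+|z||\nabla\psi|\le\frac{C\beta}{|z|}e^{-\sqrt\beta|z|}. \tag{3.6}
$$

The functions $Z_1,f,\mathcal N,\mathcal R$ are bounded, so we may convolve Eq. (3.5) with $\psi/b$. The terms $G*Z_1$ cancel, and we find

$$
W[f]:=Z_1+Z\,G*f=-\psi*\mathcal N+G*\eta_R*(Z_1+Zf)-b^{-1}\psi*\mathcal R. \tag{3.7}
$$

Both sides are continuous, so this holds at every point. By Eq. (2.8) and $\|\eta_R\|_2+\|\eta_R\|_\infty\le C/R$, the second term is $\lesssim1/R$. The third is $\lesssim\beta^{-1/2}R^{-1}\log R$. Both are thus $\lesssim\beta^2$.

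### 3.2 Splitting of the Scales

With a smooth radial cut-off, write $\psi=\psi^<+\psi^>$, where $\psi^<$ vanishes for $|z|\ge2$ and $\psi^>$ vanishes for $|z|\le1$. Similarly, write

$$
\kappa_R=\kappa_1+\kappa^>,\qquad\kappa^>=\sum_{s=1,2,4,\dots,R/2}\sigma_s,\qquad\sigma_s=\kappa_{2s}-\kappa_s=s^{-1}\sigma_1(\cdot/s).
$$

The function $\sigma_1$ is smooth and vanishes for $|z|\ge2$. Hence $\sigma_s$ is a superposition of plane waves with total weight at most $C/s$. Direct integration gives

$$
\|\psi^<\|_1\le C\beta,\quad\|\psi^>\|_2\le C\beta\sqrt\ell,\quad\|\nabla\psi^>\|_1\le C\beta\ell,\quad\|\kappa_1\|_1\le C,\quad\|\kappa^>\|_2\le C\sqrt\ell, \tag{3.8}
$$

$$
|\psi|*|\kappa_R|\le C\beta\ell\,\omega,\qquad|\psi|*(\omega|\kappa_R|)\le C\beta\ell\,\omega^2, \tag{3.9}
$$

$$
\iint|\psi^>(x)-\psi^>(y)|\;(\omega|\kappa_1|)(x-y)\le C\|\nabla\psi^>\|_1\le C\beta\ell. \tag{3.10}
$$

For Eq. (3.9), split $\int_{|y|<R}\omega(y)^j|y|^{-1}|z-y|^{-1}dA(y)$, with $j=0,1$, at $|y|=2|z|$.

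Since translates of bulk limits are bulk limits, it suffices to estimate $W[f](0)$. The kernels $\psi,\kappa_1,\kappa^>$ are odd and $Z_2$ is symmetric. Thus Eq. (3.7) becomes

$$
W[f](0)-(J_0+J_1+J_2+J_3)\lesssim\beta^2, \tag{3.11}
$$

with

$$
\begin{aligned}
J_0&=\iint\psi(x)\,\kappa_R(x-y)f(y)\,S(x,y),\\
J_1&=\int\psi^<(x)\,Z_2\big(x,\kappa_R(x-\cdot)\big),\\
J_2&=\tfrac12\iint\big(\psi^>(x)-\psi^>(y)\big)\,\kappa_1(x-y)\,Z_2(x,y),\\
J_3&=\tfrac12\iint\big(\psi^>(x)-\psi^>(y)\big)\,\kappa^>(x-y)\,Z_2(x,y).
\end{aligned}
$$

The last term needs a separate estimate.

**Lemma 3.4.** *Let $F(x,y)$ be a bounded kernel with $|F(g,h)|\le\varepsilon\|g\|_2\|h\|_2$ for all test functions. Then*

$$
\Big|\iint\big(\psi^>(x)-\psi^>(y)\big)\,\kappa^>(x-y)\,F(x,y)\Big|\le C\varepsilon\beta\ell^2 .
$$

*Proof.* Fix $s$ and tile the plane by squares $\Box$ of side $s$. Let $\Box^*$ be the concentric square of side $5s$, and let $c$ be the mean of $\psi^>$ over $\Box^*$. For $x\in\Box$, the kernel $\sigma_s(x-y)$ vanishes unless $y\in\Box^*$.

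Write the difference as $(\psi^>(x)-c)-(\psi^>(y)-c)$ and expand $\sigma_s(x-y)$ in plane waves. Each term is then a product of a function of $x\in\Box$ and a function of $y\in\Box^*$. The contribution of $\Box$ is at most

$$
\frac Cs\cdot\varepsilon\cdot s\,\|\psi^>-c\|_{L^2(\Box^*)}\le C\varepsilon\|\nabla\psi^>\|_{L^1(\Box^*)}.
$$

Here we used the Sobolev–Poincaré inequality, which is scale invariant in the plane. We sum over the squares and over the $O(\ell)$ values of $s$, and use Eq. (3.8). ∎

### 3.3 A First Bound

**Proposition 3.5.** *With $\mathsf n=\|\cdot\|_x$, we have $W[f](x)\lesssim\beta\ell^2$.*

*Proof.* Take $x=0$ and use Eq. (2.8) throughout. Eq. (3.8) gives $\|\kappa_R\|\le C\sqrt\ell$ and thus $J_1\lesssim\beta\sqrt\ell$. Eq. (3.10) gives $J_2\lesssim\beta\ell$, and Lemma 3.4 gives $J_3\lesssim\beta\ell^2$.

In $J_0$, we split the explicit factor $f(y)$ into $f_1=f\mathbf 1_{\{|f|>1\}}$ and $f_2=f-f_1$. Any decomposition $f=g_1+g_2$ satisfies $\min(|f|,|f|^2)\le2|g_1|+4|g_2|^2$. Hence $\|f_1\|_1+\|f_2\|_2^2\le C(1+\|f\|)^2$. Since $S\lesssim1$ pointwise, three parts of $J_0$ can be bounded by absolute values.

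- The part with $f_1$ is $\lesssim\beta\ell\int\omega|f_1|\lesssim\beta\ell$, by Eq. (3.9).
- The part with $f_2$ and $\psi^<$ is $\lesssim\|\psi^<\|_1(\|\kappa_1\|_1+\|\kappa^>\|_2\|f_2\|_2)\lesssim\beta\sqrt\ell$.
- The part with $f_2$, $\psi^>$ and $\kappa_1$ is $\lesssim\|\psi^>\|_2\|\kappa_1\|_1\|f_2\|_2\lesssim\beta\sqrt\ell$.

The part with $f_2$, $\psi^>$ and $\kappa^>$ remains. Its first two terms are

$$
Z_1\big(\psi^>\,(\kappa^>*f_2)\big)-Z_1\big(f_2\,(\kappa^>*\psi^>)\big).
$$

Both arguments have $L^2$ norm at most $\|\psi^>\|_2\|\kappa^>\|_2\|f_2\|_2\lesssim\beta\ell$. In the term with $Z_2$, we expand $\kappa^>$ in plane waves, with total weight $\sum_sC/s\le C$. That term is therefore $\lesssim\|\psi^>\|_2\|f_2\|_2\lesssim\beta\sqrt\ell$. Eq. (3.11) completes the proof. ∎

### 3.4 Proof of Theorem 3.1

Now $\mathsf n=[\,\cdot\,]$. We improve the bounds on the derivatives of $Z$ and return to Eq. (3.11).

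**I. Improved bounds.** By Eq. (3.6), $G*f\lesssim\beta\ell$ pointwise. Proposition 3.5 thus gives $Z_1(x)\lesssim\beta\ell^2$. The derivative of $W[f](x)$ in the direction $g$ is

$$
Z_2(x,g)+Z_1(g)\,G*f(x)+Z\,G*g(x).
$$

We bound it by Lemma 2.4 with the norm $\|\cdot\|_x$, and the middle term by Eq. (2.8). This gives

$$
Z_2(x,g)+Z\,G*g(x)\lesssim\beta\ell^2\|g\|_x. \tag{3.12}
$$

Let $g$ approach $\delta_y$, or let it approach $\kappa_R(x-\cdot)$ by truncation. In the second case $G*g(x)=\int G\kappa_R=0$ and $\|g\|_x\le C\sqrt\ell$. We obtain

$$
Z_2(x,y)\lesssim\beta\ell^2\,\omega(x-y),\qquad Z_2\big(x,\kappa_R(x-\cdot)\big)\lesssim\beta\ell^{5/2}.
$$

In particular, $S(x,y)\lesssim\beta\ell^2\omega(x-y)$. Eqs. (3.8)–(3.10) now yield

$$
|J_0|+|J_1|+|J_2|\lesssim\beta^2\ell^3. \tag{3.13}
$$

**II. The term $J_3$.** At $f=0$ we have $W[0]=Z_1[0]=\rho_1-1=0$. Hence Eqs. (3.11) and (3.13) show that $|J_3|\le C\beta^2\ell^3$ at $f=0$.

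For general $f$, we compare $Z_2[f]$ with $Z_2[0]$ along the segment $tf$, $0\le t\le1$. On this segment $Q(tf)\le Q(f)$, by convexity. Eqs. (3.6) and (3.12) give $Z_2(x,g)\lesssim\beta^{1/2}\|g\|_2$. Therefore

$$
Z_1[f](g)=\int_0^1Z_2[tf](f,g)\,dt\lesssim\beta^{1/2}\|g\|_2. \tag{3.14}
$$

Next, Lemma 2.4 bounds the second derivative of $W[f](x)$:

$$
Z_3(x,g,h)+Z_2(g,h)\,G*f(x)+Z_1(g)\,G*h(x)+Z_1(h)\,G*g(x)\lesssim\beta\ell^2\|g\|_2\|h\|_2 .
$$

The last three terms on the left obey the same bound, by Eqs. (2.8), (3.6) and (3.14). So does $Z_3(x,g,h)$, and consequently

$$
(Z_2[f]-Z_2[0])(g,h)=\int_0^1Z_3[tf](f,g,h)\,dt\lesssim\beta\ell^2\|g\|_2\|h\|_2 .
$$

Lemma 3.4, applied to this difference, gives $J_3\lesssim\beta^2\ell^4$.

**III. Integration.** We have proved

$$
Z_1(x)+Z\,G*f(x)\lesssim\beta^2\ell^4. \tag{3.15}
$$

Since $Z[f]-1=\int_0^1Z_1[tf](f)\,dt$, Step I gives $Z-1\lesssim\beta\ell^2$. We may therefore replace $Z$ by $1$ in Eq. (3.15). Integrating once more gives $Z-1+\frac12\int f\,(G*f)\lesssim\beta^2\ell^4$. As $u_1=Z+Z_1$, this proves Eq. (3.1) for $m=1$.

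Both $u_m$ and $v_m$ pass from $m$ to $m+1$ under the operator $1+\delta/\delta f(x_{m+1})$. Hence Lemma 2.4 with the norm $[\,\cdot\,]$ gives the general case. ∎

## 4 Application: Spacings, Spacing Ratios and the Surmise

We first explain how to pass from bulk limits to a randomly chosen particle. Let $\Theta_j$ be a statistic of the neighbours of $z_j$, with $|\Theta_j|\le1$. Then

$$
\mathbb E\,\Theta_1=\frac1N\int\Big(\mathbb E\sum_{z_j\in D(a,1)}\Theta_j\Big)dA(a). \tag{4.1}
$$

For $\Theta_j=1$, the centres $a\in\Omega_N$ contribute $1-o(1)$. So, for every statistic, the other centres contribute $o(1)$.

For the statistics below, the inner expectation is an integral of the finite-$N$ versions of Eq. (2.5). It converges along every subsequence that defines a bulk limit. Thus an estimate that is valid for all bulk limits also holds for all limit points of $\mathbb E\,\Theta_1$.

### 4.1 NN and NNN Distributions

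With Euler's constant $\gamma$, we put

$$
\Lambda_t=\log\frac2{\beta t}-2\gamma,\qquad A_1(t)=\frac\beta2\,t\,(\Lambda_t+1),\qquad A_2(t)=\frac\beta2\,t^2\Big(\Lambda_t+\frac12\Big).
$$

**Theorem 4.1.** *Let $0<\beta\le1/3$, $s>0$ and $t=s^2$. For the gas (1.1),*

$$
\limsup_{N\to\infty}\Big|\mathbb P(s^{\rm NN}>s)-e^{-t}\Big(1+A_1(t)-\frac12A_2(t)\Big)\Big|\le C\beta^2\ell^4e^{-t/2}, \tag{4.2}
$$

$$
\limsup_{N\to\infty}\Big|\mathbb P(s^{\rm NNN}>s)-e^{-t}\Big(1+t+tA_1(t)+\frac{1-t}2A_2(t)\Big)\Big|\le C\beta^2\ell^4e^{-t/2}. \tag{4.3}
$$

*Proof.* Place the particle at the origin of a bulk limit. Let $D=D(0,s)$ and $f=-\mathbf 1_D$. Then $Q(f)=0$ and $[f]\le C(1+t)$. The probabilities that $D$ contains no other particle, or exactly one, are $e^{-t}u_1[f](0)$ and $e^{-t}u_2[f](0,\mathbf 1_D)$. By Theorem 3.1, we may replace $u_m$ by $v_m$.

For all $y>0$, we have $K_0(y)=-\log(y/2)-\gamma+O\big(y^2(1+|\log y|)\big)$. Therefore

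$$
G(z)=\frac\beta2\Big(\Lambda_t-\log\frac{|z|^2}t\Big)+O\big(\beta^2\ell(1+|z|)^3\big). \tag{4.4}
$$

For $|y|\le s$, the logarithmic potential of the disc then gives

$$
G*\mathbf 1_D(y)=\frac\beta2\big(t\Lambda_t+t-|y|^2\big)+O\big(\beta^2\ell(1+t)^3\big). \tag{4.5}
$$

Up to admissible errors, $G*\mathbf 1_D(0)=A_1$ and $\int_DG*\mathbf 1_D=A_2$. Hence $v_1[f](0)=1+A_1-A_2/2$ and $v_2[f](0,\mathbf 1_D)=t\,v_1[f](0)-A_1+A_2$ to this accuracy. The first expression gives Eq. (4.2), and their sum gives Eq. (4.3). ∎

### 4.2 Complex Spacing Ratio

The complex spacing ratio of Sá, Ribeiro and Prosen [18], studied in Section 4.2.2 of [4], is

$$
\lambda=re^{i\theta}=\frac{z^{\rm NN}-z_1}{z^{\rm NNN}-z_1}.
$$

For the Poisson process it is uniform on the unit disc. We define

$$
\varrho_\beta(\lambda)=1+\beta\big(\log|\lambda|+\log|1-\lambda|+1-|\lambda|^2\big).
$$

**Theorem 4.2.** *Let $0<\beta\le1/3$, let $n\in\mathbb Z$, and let $\phi$ be measurable with $|\phi|\le1$. For the gas (1.1),*

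$$
\limsup_{N\to\infty}\Big|\mathbb E\,\phi(r)e^{in\theta}-\int_{D(0,1)}\phi(r)e^{in\theta}\varrho_\beta(\lambda)\,dA(\lambda)\Big|\le C\beta^2\ell^4. \tag{4.6}
$$

*In particular, all limit points of the two standard moments satisfy*

$$
\langle r\rangle=\frac23+\frac{2\beta}{45}+O(\beta^2\ell^4),\qquad\langle\cos\theta\rangle=-\frac\beta3+O(\beta^2\ell^4). \tag{4.7}
$$

*Proof.* By Eq. (4.3), we may restrict to $s^{\rm NNN}\le s_0$, use Eq. (4.1), and let $s_0\to\infty$ afterwards. For a particle at the origin of a bulk limit, the expectation is

$$
\int_0^\infty e^{-t}\,u_3\big[-\mathbf 1_{D(0,\sqrt t)}\big](0,g_t,h_t)\,dt .
$$

Here $g_t(y)=\phi(|y|/\sqrt t)e^{in\arg y}$ on $D(0,\sqrt t)$, and $g_t=0$ elsewhere. The measure $h_t$ is $e^{-in\arg y}$ times the uniform probability measure on the circle $|y|=\sqrt t$.

We have $[g_t]\le C(1+t)$, and every mollification of $h_t$ has norm $[\,\cdot\,]$ at most $C\omega(\sqrt t)^2$. Since $u_3$ is continuous, Theorem 3.1 applies. It replaces $u_3$ by $v_3$, with total error $O(\beta^2\ell^4)$.

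For $|y|^2=t$, Eqs. (4.4) and (4.5) show that $v_3(0,\lambda y,y)$ equals

$$
1+\frac\beta2\Big(\log|\lambda(1-\lambda)|^2-t|\lambda|^2+2t-\frac{t^2}4-\Lambda_t\Big(3-3t+\frac{t^2}2\Big)\Big),
$$

up to $O(\beta^2\ell(1+t)^4)$. The change of variables to $\lambda$ contributes a factor $t$, so we integrate against $te^{-t}dt$. The polynomial $3-3t+t^2/2$ has integral zero, which removes $\log\beta$. Its product with $\log t$ has integral $-1/2$, while $2t-t^2/4$ has integral $5/2$. The result is $\varrho_\beta(\lambda)$.

Eq. (4.7) follows from $\log|1-\lambda|=-\sum_{k\ge1}r^k\cos(k\theta)/k$. ∎

### 4.3 A Lower Bound for the Surmise

By Eq. (4.2), the laws of $s^{\rm NN}$ are tight, and their weak limit points have Gaussian tails. Recall that $p_\beta$ denotes any such limit point, normalised to unit mean. We define

$$
\varphi_1(t)=\frac18\,t(3-2t)e^{-t},\qquad
\varphi_2(t)=\int_t^\infty(\log y+\gamma)e^{-y}dy-4(1-\log2)\,te^{-t},
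$$

$$
c_*=\min_{\tau\ge0}\ \sup_{t\geq0}|\varphi_1(t)-\tau\varphi_2(t)| .
$$

**Theorem 4.3.** *The following statements hold as $\beta\to0$, uniformly in the choice of $p_\beta$.*

1. *If $0\le B=O(\beta)$, then*
$$
d(p_\beta,p_B^{\rm sur})=\frac{\beta\ell}{8\sqrt e}+O(\beta).
$$
*This covers the Poisson distribution $B=0$ and the choice (1.3).*
2. *The smallest possible error is*
$$
\inf_{B\ge0}d(p_\beta,p_B^{\rm sur})=c_*\beta\ell+O(\beta),\qquad\text{where}\quad\frac1{8e}\le c_*<\frac1{8\sqrt e}.
$$
*Every minimising $B$ lies between two positive constant multiples of $\beta\ell$.*

*Proof.* By Eq. (4.2), the limiting tail probability before normalisation is

$$
e^{-s^2}\Big(1+\beta\ell\Big(\frac{s^2}2-\frac{s^4}4\Big)\Big)+O\big(\beta e^{-s^2/2}\big).
$$

Its integral, the mean spacing, equals $\frac{\sqrt\pi}2(1+\beta\ell/16)+O(\beta)$. From now on let $t=\pi s^2/4$. After normalisation we find, uniformly in $s$,

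$$
p_\beta\big((s,\infty)\big)=e^{-t}+\beta\ell\,\varphi_1(t)+O(\beta). \tag{4.8}
$$

The tail of the surmise is $\Gamma(1+B/2,\alpha s^2)/\Gamma(1+B/2)$, with the upper incomplete Gamma function. Here $4\alpha/\pi=1+2(1-\log2)B+O(B^2)$. The second derivative of this tail in $B$ is bounded for $0\le B\le1$, uniformly in $s$. Hence

$$
\int_s^\infty p_B^{\rm sur}=e^{-t}+\frac B2\,\varphi_2(t)+O(B^2). \tag{4.9}
$$

For $B=2\tau\beta\ell$ with $\tau\geq0$ bounded, Eqs. (4.8) and (4.9) give

$$
d(p_\beta,p_B^{\rm sur})=\beta\ell\,\sup_t|\varphi_1-\tau\varphi_2|+O(\beta). \tag{4.10}
$$

The critical points of $\varphi_1$ are $t=1/2$ and $t=3$, with values $e^{-1/2}/8$ and $-9e^{-3}/8$. So $|\varphi_1|$ attains its maximum $1/(8\sqrt e)$ only at $t=1/2$. Since $\varphi_2$ is bounded, the first statement follows.

For the second statement, note that $d(p_B^{\rm sur},p_0^{\rm sur})\ge c\min(B,1)$ for some $c>0$. For small $B$ this follows from Eq. (4.9). For the other values, the distance is positive and continuous in $B$, and $p_B^{\rm sur}$ concentrates at $s=1$ as $B\to\infty$. Thus every $B$ that does at least as well as $B=0$ is $O(\beta\ell)$, and Eq. (4.10) gives the formula for the infimum.

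It remains to bound $c_*$. With the exponential integral $E_1$,

$$
\varphi_2(t)=E_1(t)+e^{-t}\big(\log t+\gamma-4(1-\log2)t\big).
$$

The values $E_1(1)=0.21938\ldots$ and $E_1(1/2)=0.55977\ldots$ give

$$
\varphi_2(1)=-0.0198\ldots<0,\qquad\varphi_2(1/2)=0.117\ldots>0 .
$$

The first sign implies $c_*\ge\varphi_1(1)=1/(8e)$. The second shows that a small $\tau>0$ lowers the supremum, so $c_*<1/(8\sqrt e)$. By Eq. (4.10), the values of $\tau$ belonging to minimising $B$ therefore stay away from $0$, and we have already seen that they are bounded. ∎

**Remark 4.4.** The obstruction is visible at the single spacing $s=2/\sqrt\pi$. There a weak Coulomb repulsion raises the tail probability above its Poisson value, whereas a small $B>0$ lowers it.

## 5 Summary and Open Problems

We computed the first correction to Poisson statistics for the 2dCG with Gaussian potential, taking $N\to\infty$ before $\beta\to0$. In the NN distribution it is of order $\beta\log(1/\beta)$, and its shape cannot be produced by the surmise (1.2). The best effective inverse temperature is of the same order, so no polynomial in $\beta$ describes it near zero. Eqs. (4.2) and (4.3) replace the surmise in this limit and also cover the NNN spacing. The moments (4.7) of the spacing ratio are linear in $\beta$ to leading order.

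Several questions remain. We expect, but have not proved, that the true error in Theorem 4.1 is of order $\beta^2\log^2(1/\beta)$. Explicit constants would be needed to decide up to which $\beta$ our formulas outperform Eq. (1.3) in practice. Finally, we have not treated other potentials or the edge of the droplet.
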